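\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\zopt}{z^{\mathrm{OPT}}}
\newcommand{\zapp}{z^{\mathrm{approx}}}
\newcommand{\zasy}{z^{\mathrm{asy}}}

\begin{document}
\title{A Short Proof of the Approximation Ratio for\\ Training a One-Node ReLU Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey, Wang and Xie showed that a ReLU can be fitted to $n$ arbitrary samples, within a factor $n/k$ of the least squared error, by solving $O(n^k)$ convex programs. We give a short proof of this theorem for their algorithm. For any choice of parameters, one of the convex objectives examined by the algorithm reproduces the $k$ largest losses exactly. The factor $n/k$ then comes from the fact that the mean of $n$ numbers is at most the mean of the $k$ largest. The conclusion is stronger than the original one, since the optimum is charged only for its $k$ largest losses. We also give short proofs of the two companion theorems: NP-hardness, and an asymptotic bound under Gaussian noise. For the latter we sharpen the bound and replace a faulty step in the preprint.
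\end{abstract}

\section{Introduction}
Fitting a single rectified linear unit (ReLU) by least squares is the smallest non-convex instance of neural network training. Let $(X_1,Y_1),\dots,(X_n,Y_n)\in\R^p\times\R$ be the samples, and write $t_+=\max\{0,t\}$. For parameters $\theta=(\beta,\beta_0)\in\R^p\times\R$, put
\[
t_i(\theta)=X_i^\top\beta+\beta_0,\qquad \ell_i(\theta)=\bigl(t_i(\theta)_+-Y_i\bigr)^2 .
\]
The training problem, without the immaterial factor $1/n$, is
\begin{equation}
\zopt=\inf_\theta L(\theta),\qquad L(\theta)=\sum_{i=1}^n\ell_i(\theta). \tag{One-Node-ReLU}\label{eq:P}
\end{equation}
Labels may have either sign. We number the samples so that $0<Y_1\le\dots\le Y_m$ and $Y_i\le0$ for $i>m$, and we write $[m]=\{1,\dots,m\}$.

The main theorem of Dey, Wang and Xie \cite{DWX} is an $n/k$ approximation guarantee for \ref{eq:P}. Our purpose is to prove it more simply; it is Theorem~\ref{thm:ratio} below. We treat their other two theorems as well, and keep their theorem numbers. All comments on \cite{DWX} refer to the arXiv version. No result of that paper is used in our proofs.

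Section~\ref{sec:results} states the theorems and relates them to earlier work. Section~\ref{sec:conclusions} has closing remarks, and the proofs are collected in Section~\ref{sec:proofs}.

\section{Main Theoretical Results}\label{sec:results}
We consider worst-case data first, and then data produced by a ReLU with Gaussian noise.

\subsection{Training \ref{eq:P} With Arbitrary Data}
The reason for seeking an approximation is the following.

\begin{theorem}[NP-hardness]\label{thm:hard}
Given samples and an integer $B$, it is NP-hard to decide whether $L(\theta)\le B$ for some $\theta$. This holds for labels in $\{-1,1\}$ and inputs in $\{-1,0,1\}^p$.
\end{theorem}

The proof, in Section~\ref{sec:hard}, repeats one gadget of three samples.

\paragraph{Comparison with related results:}
NP-hardness is due independently to Dey, Wang and Xie \cite{DWX}, who reduce from subset sum, and to Manurangsi and Reichman \cite{MR}, who reduce from set cover (see also \cite{GKMR}). Hardness for binary labels and sparse inputs is also known \cite{FHN,Myr}. We take from \cite{DWX} the pair of opposite inputs labelled $1$ and the negatively labelled sample at the origin. The use of set splitting for network training goes back to Blum and Rivest \cite{BR}. In our reduction a negative bias only rescales the solution, so the bias need not be forced to zero, and no large or small constants are needed.

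We now describe the algorithm of \cite{DWX}. For $y>0$ and for an \emph{inactive set} $J\subseteq[m]$, define
\[
\sigma(t,y)=\begin{cases}(t-y)^2,&t>2y,\\ y^2,&t\le 2y,\end{cases}
\qquad\quad
f_i^J(\theta)=\begin{cases}
\sigma(t_i(\theta),Y_i),&i\in J,\\
(t_i(\theta)-Y_i)^2,&i\in[m]\setminus J,\\
\ell_i(\theta),&i>m,
\end{cases}
\]
and let $F^J=\sum_{i=1}^n f_i^J$.

\begin{quote}
\textbf{Algorithm 1} (Dey, Wang and Xie). Examine every $J\subseteq[m]$ that consists of an initial segment of $[m]$, possibly empty, and at most $k-1$ further indices. Minimize $F^J$ for each such $J$. Return a minimizer $\hat\theta$ that gives the smallest of these minima.
\end{quote}

There are $O(n^k)$ sets to examine. Every term of $F^J$ is the square of $t_i-Y_i$ or of $\max\{t_i-Y_i,|Y_i|\}$, so each minimization is a convex quadratic program. Its minimum is attained, and for rational data it can be found in polynomial time \cite{KTK}. We take $1\le k\le n$, since $k=n$ already examines all subsets of $[m]$.

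Let $\zapp=L(\hat\theta)$, and let $L_k(\theta)$ be the sum of the $k$ largest of $\ell_1(\theta),\dots,\ell_n(\theta)$.

\begin{theorem}[Approximation Ratio]\label{thm:ratio}
For every $\theta$, Algorithm 1 satisfies $\zapp\le\frac nk L_k(\theta)$. In particular,
\[
\zopt\le\zapp\le\frac nk\,\zopt .
\]
\end{theorem}

The proof is in Section~\ref{sec:ratio}. The case $k=n$ shows that the infimum in \ref{eq:P} is attained. The first assertion also extends the guarantee of \cite{DWX} for realizable data.

\begin{corollary}[Nearly realizable case]
If some ReLU fits every label to within $\delta$, then $\zapp/n\le\delta^2$. For $\delta=0$, Algorithm 1 returns an exact fit.
\end{corollary}

\paragraph{Comparison with related results:}
The only earlier proof of the ratio that we know is that of \cite[Sections 5.3--5.4]{DWX}. We share its plan of evaluating one objective $F^J$ at a comparison point, and its observation that a sample with $t_i\le0$ pays $Y_i^2$. That proof builds $J$ from the $k$ largest positive labels on which an optimal ReLU vanishes. It needs a separate exactness argument when there are fewer than $k$ of them. Otherwise it divides $[m]$ into four classes, expands both objectives over these classes, extracts their common part, and bounds the resulting quotient.

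We cut instead at the $k$th largest \emph{loss}, which always exists, and we write $\sigma$ as a maximum. A single inequality then holds for all samples, and it replaces the exactness argument, the four-class expansion and the quotient estimate.

Cutting at the $k$th largest cost is a standard device for minimizing sums of $k$ largest terms \cite{OT,CS}, and $L_k/k$ is the average top-$k$ loss of \cite{FLYH}. For a single ReLU, Froese, Hertrich and Niedermeier \cite[Section 3]{FHN} minimize the largest error by splitting the labels at its optimal value; this is our choice of $J$ when $k=1$. Myrisiotis \cite{Myr} describes Algorithm 1 in the form used above, and develops exact algorithms by counting the positive labels on which a ReLU can afford to vanish.

\subsection{Training \ref{eq:P} With an Underlying Statistical Model}
We need only the following part of the model in \cite{DWX}.

\begin{assumption}[Underlying Statistical Model]\label{ass}
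The samples are independent copies of $(X,Y)$, where $X$ has finite second moments and
\[
Y=U_++\epsilon,\qquad U=X^\top\beta^*+\beta_0^*,\qquad \operatorname{Var}(U)=\Delta^2 .
\]
The noise $\epsilon\sim N(0,\gamma^2)$ is independent of $X$, and $\theta^*=(\beta^*,\beta^*_0)$ lies in a given set $\Theta\subseteq\R^p\times\R$.
\end{assumption}

For each $y\ge0$, Algorithm 1 examines $J=\{i:0<Y_i\le y\}$, even when $k=1$. For this set, $f_i^J(\theta)=\psi_y(t_i(\theta),Y_i)$, where
\[
\psi_y(t,Y)=\begin{cases}
\sigma(t,Y),&0<Y\le y,\\
(t-Y)^2,&Y>y,\\
(t_+-Y)^2,&Y\le0.
\end{cases}
\]

\begin{theorem}[Asymptotic Bound]\label{thm:asy}
Under Assumption~\ref{ass}, the value
\[
\zasy=\inf_{y\ge0}\ \inf_{(\beta,\beta_0)\in\Theta}\E\,\psi_y(X^\top\beta+\beta_0,Y)
\]
satisfies
\[
\gamma^2\le\zasy\le\frac{3\gamma^2}{2}+\sqrt2\,\Delta\gamma\le\frac{3\gamma^2}{2}+\frac{2+2\Delta^2}{\sqrt{2\pi}}\,\gamma .
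\]
Moreover, $\limsup_{n\to\infty}\zapp/n\le\frac32\gamma^2+\sqrt2\,\Delta\gamma$ almost surely.
\end{theorem}

The proof is in Section~\ref{sec:asy}.

\paragraph{Comparison with related results:}
The two outer bounds form Theorem 3 of \cite{DWX}. Its proof splits the expectation into seven terms and sets $y=0$. However, Lemma 1 of that paper evaluates $\Prob(\epsilon>y)$ with $\operatorname{erf}$ in place of $\operatorname{erfc}$, and the difference matters. For every $\gamma>0$, the event $\{U\le0<\epsilon\}$ alone gives
\[
\E\,\psi_0(U,Y)\ge\tfrac12\,\E[U^2\mathbf 1_{U\le0}],
\]
which does not tend to zero with $\gamma$ if $\Prob(U<0)>0$. We use one pointwise bound and optimize over $y>0$. The further assertion in \cite[Corollary 2]{DWX} that $y=0$ suffices rests on the faulty step, and we do not claim it.

\section{Conclusions}\label{sec:conclusions}
The convex objectives of Algorithm 1 lose nothing on the $k$ largest losses. The whole factor $n/k$ is incurred in passing from $k$ terms to $n$ terms. The proof does not use that $t_i$ is affine in $\theta$; this matters only for solving the subproblems. Using that structure in the analysis is a natural way to try to narrow the gap between $n/k$ and the inapproximability factor of \cite{MR,GKMR}.

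\section{Proofs of Results Presented in Section~\ref{sec:results}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}
We reduce from set splitting for triples, which is NP-complete \cite{Lov} (see also \cite{DRS}): given three-element subsets of $[p]$, decide whether some $x\in\{-1,1\}^p$ is constant on none of them.

\begin{proof}
Let $V$ consist of the unit vectors $e_1,\dots,e_p$ and the indicator vectors of the triples. Three signs sum to $\pm1$ exactly when they are not all equal. Hence the instance is solvable if and only if
\begin{equation}\label{eq:split}
\text{some } x\in\R^p \text{ satisfies } |v^\top x|=1 \text{ for all } v\in V .
\end{equation}
For each $v\in V$, create the samples $(v,1)$, $(-v,1)$ and $(0,-1)$. Write $s=|v^\top\beta|$, $w=(\beta_0-s)_+$ and $b=(\beta_0)_+$, so that $0\le w\le b$. These three samples have total loss
\[
\bigl((\beta_0+s)_+-1\bigr)^2+(w-1)^2+(b+1)^2
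=2+\bigl((\beta_0+s)_+-1\bigr)^2+w^2+b^2+2(b-w).
\]
This is at least $2$, with equality exactly when $\beta_0\le0$ and $s=1-\beta_0$. So if $L(\theta)\le2|V|$, then $x=\beta/(1-\beta_0)$ satisfies \eqref{eq:split}. Conversely, if $x$ satisfies \eqref{eq:split}, then $L(x,0)=2|V|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{sec:ratio}
\begin{proof}
For $y>0$ we have
\begin{equation}\label{eq:max}
\sigma(t,y)=\max\{(t_+-y)^2,\,y^2\},\qquad (t-y)^2\ge(t_+-y)^2\ \text{ with equality if } t\ge0 .
\end{equation}
The identity holds because $(t_+-y)^2>y^2$ exactly when $t>2y$. Thus $L\le F^J$ for all $J$. By the choice of $\hat\theta$, it follows that $\zapp\le F^J(\theta)$ for every examined $J$ and every $\theta$.

Fix $\theta$, let $\tau$ be the $k$th largest of its losses $\ell_1,\dots,\ell_n$, counted with multiplicity, and put
\[
J=\{\,i\in[m]: Y_i^2\le\tau\ \text{ or }\ t_i\le0\,\}.
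\]
The indices in $[m]$ with $Y_i^2\le\tau$ form an initial segment. Every other $i\in J$ has $\ell_i=Y_i^2>\tau$, and at most $k-1$ losses exceed $\tau$. So $J$ is examined.

By \eqref{eq:max}, $f_i^J=\ell_i$ for $i\notin J$. For $i\in J$ we have $f_i^J=\max\{\ell_i,Y_i^2\}$, where $Y_i^2\le\tau$ or $Y_i^2=\ell_i$. Hence $f_i^J\le\max\{\ell_i,\tau\}$ for all $i$.

Raising the losses below $\tau$ to $\tau$ does not change the $k$ largest values, and the mean of $n$ numbers is at most the mean of the $k$ largest. Therefore
\[
\frac{\zapp}{n}\le\frac{F^J(\theta)}{n}\le\frac1n\sum_{i=1}^n\max\{\ell_i,\tau\}\le\frac{L_k(\theta)}{k}\le\frac{L(\theta)}{k}.
\]
Taking the infimum over $\theta$ gives $\zapp\le\frac nk\zopt$, and $\zopt\le\zapp$ holds by definition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asy}}\label{sec:asy}
\begin{proof}
Let $t=X^\top\beta+\beta_0$. By \eqref{eq:max} and the independence of the noise,
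\[
\E\,\psi_y(t,Y)\ge\E(t_+-Y)^2=\E(t_+-U_+)^2+\gamma^2\ge\gamma^2 ,
\]
which is the lower bound.

For the upper bound, take $\theta=\theta^*$ and $y>0$. If $U>0$, then \eqref{eq:max} gives $\psi_y(U,Y)\le\max\{\epsilon^2,y^2\}$. If $U\le0$, then $Y=\epsilon$, and $\psi_y(U,Y)$ equals $\epsilon^2$ for $\epsilon\le y$ and $(U-\epsilon)^2\le2U^2+2\epsilon^2$ for $\epsilon>y$. So in all cases
\[
\psi_y(U,Y)\le\epsilon^2+y^2\,\mathbf 1_{U>0}+\bigl(2U^2\mathbf 1_{U\le0}+\epsilon^2\bigr)\mathbf 1_{\epsilon>y}.
\]
A standard normal $Z$ with density $\varphi$ satisfies, for $s>0$,
\[
s^2\,\Prob(Z>s)\le s\,\E[Z\mathbf 1_{Z>s}]=s\varphi(s)\le\varphi(1)<\tfrac14 .
\]
Hence $\Prob(\epsilon>y)\le\gamma^2/(4y^2)$. Also $\E[\epsilon^2\mathbf 1_{\epsilon>y}]\le\gamma^2/2$ by symmetry. With $q=\Prob(U>0)$ and $a=\E[U^2\mathbf 1_{U\le0}]$, independence gives
\[
\inf_{y>0}\E\,\psi_y(U,Y)\le\inf_{y>0}\Bigl(\frac{3\gamma^2}{2}+qy^2+\frac{a\gamma^2}{2y^2}\Bigr)=\frac{3\gamma^2}{2}+\gamma\sqrt{2qa}.
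\]
If $U'$ is an independent copy of $U$, then
\[
\Delta^2=\tfrac12\,\E(U-U')^2\ge\E\bigl[(U-U')^2\,\mathbf 1_{U\le0<U'}\bigr]\ge qa .
\]
This proves $\zasy\le\frac32\gamma^2+\sqrt2\,\Delta\gamma$. The last inequality in the displayed chain of the theorem follows from $2+2\Delta^2\ge4\Delta$ and $\pi<4$.

Finally, $\zapp\le\sum_{i=1}^n\psi_y(t_i(\theta^*),Y_i)$ for every $y>0$, because the corresponding set $J$ is examined. The strong law of large numbers, applied for each rational $y>0$, gives the almost sure bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BR} A. Blum and R. L. Rivest. Training a 3-node neural network is NP-complete. \emph{Neural Networks} 5:117--127, 1992.
\bibitem{CS} D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. \emph{STOC}, 2019. arXiv:1811.05022.
\bibitem{DWX} S. S. Dey, G. Wang and Y. Xie. An approximation algorithm for training one-node ReLU neural network. arXiv:1810.03592. Journal version: Approximation algorithms for training one-node ReLU neural networks, \emph{IEEE Transactions on Signal Processing} 68, 2020.
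\bibitem{DRS} I. Dinur, O. Regev and C. Smyth. The hardness of 3-uniform hypergraph coloring. \emph{Combinatorica} 25:519--535, 2005.
\bibitem{FLYH} Y. Fan, S. Lyu, Y. Ying and B.-G. Hu. Learning with average top-$k$ loss. \emph{NIPS}, 2017. arXiv:1705.08826.
\bibitem{FHN} V. Froese, C. Hertrich and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. \emph{Journal of Artificial Intelligence Research} 74:1775--1790, 2022.
\bibitem{GKMR} S. Goel, A. Klivans, P. Manurangsi and D. Reichman. Tight hardness results for training depth-2 ReLU networks. \emph{ITCS}, 2021. arXiv:2011.13550.
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics} 20(5):223--228, 1980.
\bibitem{Lov} L. Lov\'asz. Coverings and colorings of hypergraphs. \emph{Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing}, pages 3--12, 1973.
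\bibitem{MR} P. Manurangsi and D. Reichman. The computational complexity of training ReLU(s). arXiv:1810.04207.
\bibitem{Myr} D. Myrisiotis. The complexity of exactly training constant-size ReLU networks. arXiv:2612.42320.
\bibitem{OT} W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. \emph{Information Processing Letters} 85:117--122, 2003.
\end{thebibliography}
\end{document}
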